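# Optimal Evaluation Complexity for Convex Families of Variational Inequalities with Few Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider variational inequalities over a compact convex subset of $\mathbb R^n$ whose Lipschitz map is accessible only through evaluations and is known to belong to a given convex family. Optimality systems of model predictive control with a convex set of plant models are of this kind. Suppose that every member of the family has at most $k$ solutions, also after a small Lipschitz perturbation. We prove that residual $\varepsilon$ can then be reached with $O(kn^2\log(1/\varepsilon))$ inexact evaluations and no Jacobians. The size of the admissible perturbations enters only through the logarithm. No contraction, monotonicity, differentiability or good starting point is assumed. The order is optimal in all three parameters: for $n\ge51$ and $\varepsilon$ below a fixed power of $1/(nk)$, there are such families on which even randomized methods with access to derivatives need $\Omega(kn^2\log(1/\varepsilon))$ evaluations. Only evaluations are counted, not the arithmetic between them.**

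## I. Introduction

Constrained nonlinear model predictive control requires solving, at every sampling instant, an optimality system of the form

$$\varphi(x)+N_C(x)\ni0, \tag{1}$$

where $N_C$ is the normal cone mapping of a closed convex set $C\subset\mathbb R^n$. Much of the effort goes into evaluating $\varphi$ and its Jacobian. Dontchev, Huang, Kolmanovsky and Nicotra [1] reduce this effort by freezing the Jacobian, following Kantorovich [2]. The simplest form of their iteration is

$$\varphi(x^j)+A(x^{j+1}-x^j)+N_C(x^{j+1})\ni0. \tag{2}$$

Suppose that $(A+N_C)^{-1}$ is single-valued and $\kappa$-Lipschitz, a global form of Robinson's strong regularity [3]. If $\varphi-A$ is $\delta$-Lipschitz with $\kappa\delta<1$, then (2) converges linearly. Thus some prior knowledge about $\varphi$ can replace all further derivative information. This raises the question of what kind of prior knowledge makes (1) solvable from few values of $\varphi$.

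A Lipschitz constant alone is not enough: Hirsch, Papadimitriou and Vavasis [4] proved that exponentially many evaluations may be needed. The known bounds that are polynomial in $n$ and $\log(1/\varepsilon)$ rest on specific geometric inequalities. Cutting plane methods treat convex and monotone problems [5], [6] and Euclidean contractions [7]. Chen, Li and Yannakakis [8] obtained a polynomial bound for $\ell_\infty$-contractions. Haslebacher, Lill, Schnider and Weber [9] proved a bound quadratic in $n$ for all $\ell_p$-contractions. For subsequent work on running time and lower bounds in $\ell_p$, see [10]–[12]. Reuse of second derivatives in optimization is studied in [13], [14].

The family of maps allowed in (2), the strongly monotone maps, and the residuals of $\ell_p$-contractions share two properties. Each family is convex, and each of its problems has few solutions. We show that these properties alone suffice.

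* Let $C$ be compact, and let the maps of a known convex family have a common Lipschitz constant. If each has at most $k$ well-separated approximate solutions, then $O(kn^2\log(1/\eta))$ evaluations suffice, where $\eta$ is the tolerance at which solutions are counted (Theorem 1). The hypothesis holds when the number of exact solutions stays at most $k$ under small Lipschitz perturbations (Corollary 1).
* For $n\ge51$ and accuracy polynomially small in $nk$, some such families require this many evaluations, up to a constant factor. Randomization and derivatives do not help on them (Theorem 2).

In particular, a family of Lipschitz problems, convex or not, can be hard only if some average of its members has many separated approximate solutions. To our knowledge, no bound on the number of evaluations in terms of the number of solutions was known.

Choosing an evaluation point by Brouwer's theorem is an idea of [8], [9]. Those works shrink the set of possible locations of one solution by cuts derived from a norm. No such cuts are available here, and we count sequences of points that could be solutions simultaneously. The argument adapts Littlestone's mistake trees [15] and the counting of shattered sets in [16]–[18]. The lower bound uses hidden paths as in [4], nested convex functions and string guessing as in [5], [19], and local smoothing as in [20]. The new difficulty there is to control the solutions of every convex combination of the hard instances.

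Section II presents the method and the upper bound. Section III applies them to optimal control, and Section IV gives the lower bound. The main proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B_a(x)$ is a closed ball, $P_C$ is the projection on $C$, and $\operatorname{conv}$ denotes the set of finite convex combinations. The *residual* of $x\in C$ for a map $\psi$ is

$$r_\psi(x)=d\big(0,\psi(x)+N_C(x)\big).$$

## II. A Jacobian-free method for variational inequalities

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, with diameter at most $R$. Let $\mathcal F$ be a nonempty family of $L$-Lipschitz maps $C\to\mathbb R^n$. The method knows $C$ and $\mathcal F$, but not the map $\varphi\in\mathcal F$. Fix

$$0<\varepsilon\le LR,\qquad 0<\eta\le\varepsilon/10 .$$

An *evaluation* at $x\in C$ returns $\varphi(x)$ with an arbitrary error of norm at most $\eta/2$.

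As in [1], we use Robinson's normal map [21], here in the scaled form

$$\nu_\psi(z)=\psi(P_Cz)+L(z-P_Cz).$$

It is $2L$-Lipschitz in $z$ and affine in $\psi$, and $r_\psi(P_Cz)\le\|\nu_\psi(z)\|$. For $\mathcal V\subset\mathcal F$, put

$$\mathcal V[z,v,a]=\{\psi\in\mathcal V:\ \|\nu_\psi(z)-v\|\le a\}.$$

**Definition 1.** The empty sequence is *balanced for* $\mathcal V$ if $\mathcal V\ne\emptyset$. A sequence $(z_1,\dots,z_j)$ in $\mathbb R^n$ is *balanced for* $\mathcal V$ if there are vectors $v_0,\dots,v_n$, not necessarily distinct, such that

$$\|v_i\|>\varepsilon-\eta\ \text{ for all } i,\qquad 0\in\operatorname{conv}\{v_0,\dots,v_n\},$$

and $(z_2,\dots,z_j)$ is balanced for each $\mathcal V[z_1,v_i,\eta]$. The largest length of a sequence balanced for $\mathcal F$ is denoted by $b(\mathcal F)$.

The method first evaluates $\varphi$ at any $x^0\in C$, obtaining $g^0$, and sets

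$$\mathcal V_0=\{\psi\in\mathcal F:\|\psi(x^0)-g^0\|\le\eta/2\}.$$

It fixes a maximal subset $Y$ of $\mathbb B_{3R}(x^0-g^0/L)$ with mutual distances at least $\eta/(8L)$. Let $S(\mathcal V)$ be the number of sequences with entries in $Y$ that are balanced for $\mathcal V$. For $j=0,1,\dots$, the method chooses

$$z^j\in\operatorname*{argmin}_{z\in Y}\ \max_{\|v\|>\varepsilon-\eta}S\big(\mathcal V_j[z,v,\eta/2]\big). \tag{3}$$

One evaluation at $P_Cz^j$ gives a vector $v^j$ within $\eta/2$ of $\nu_\varphi(z^j)$. If $\|v^j\|\le\varepsilon-\eta$, the method returns $P_Cz^j$. Otherwise it sets $\mathcal V_{j+1}=\mathcal V_j[z^j,v^j,\eta/2]$.

**Theorem 1.** *For every $\varphi\in\mathcal F$, the method returns $x\in C$ with $r_\varphi(x)\le\varepsilon$ after at most*

$$2+b(\mathcal F)\,n(n+2)\ln\frac{50LR}{\eta} \tag{4}$$

*evaluations. Moreover, $b(\mathcal F)\le k$ under the following condition:*

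(M) *for no $\psi\in\operatorname{conv}\mathcal F$ are there $k+1$ points of $C$ with $r_\psi\le\eta$ and mutual distances at least $\varepsilon/(4L)$.*

The method does not need to know $k$. Condition (M) follows from a stable count of exact solutions.

**Corollary 1.** *Let $\mathcal F$ be convex and $0<\mu\le L$. Assume that*

$$\psi(x)+g(x)+N_C(x)\ni0$$

*has at most $k$ solutions whenever $\psi\in\mathcal F$ and $g$ is $\mu$-Lipschitz with $\sup_C\|g\|\le\mu R$. Then, for every $\varepsilon\in(0,LR]$, the method with $\eta=\mu\varepsilon/(10L)$ reaches residual $\varepsilon$ after at most*

$$2+k\,n(n+2)\ln\frac{500L^2R}{\mu\varepsilon}$$

*evaluations.*

For example, the maps $\psi$ for which $\psi-A$ is $\delta$-Lipschitz, as in (2), form a convex family. Corollary 1 applies with $k=1$ and any positive $\mu\le L$ with $\kappa(\delta+\mu)<1$. Here the inequality $\kappa\delta<1$ is used only to guarantee uniqueness. Any other reason for a stable bound on the number of solutions serves equally well.

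The quantity $b(\mathcal F)$ can be small even when solutions are numerous. In Definition 1, two of the $v_i$ are more than $\varepsilon-\eta$ apart. A balanced sequence of length $j$ therefore yields $2^j$ members of $\mathcal F$ at mutual uniform distances above $\varepsilon/2$. Hence $b(\mathcal F)\le\log_2M$ if $\mathcal F$ can be covered by $M$ sets of uniform diameter at most $\varepsilon/2$. This covers models with a few unknown parameters that enter nonlinearly. Condition (M), in contrast, needs no bound on such covering numbers.

The argument also applies to equations of nonzero degree. The following example is an infinite-dimensional family with several solutions, which may be arbitrarily degenerate.

**Corollary 2.** *Let $D\subset\mathbb C^r$ be compact and convex, with nonempty interior and diameter at most $R$, and let $0<\varepsilon\le LR$. Let $g_0,g:D\to\mathbb C^r$ be $L$-Lipschitz and holomorphic in the interior. Suppose that $g_0$ is known and has $k\ge1$ zeros counted with multiplicity, and that*

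$$\|g-g_0\|\le\|g_0\|-\varepsilon\quad\text{on }\partial D .$$

*Then $O(k^2r^2\ln(8LR/\varepsilon))$ exact values of $g$ suffice to find $x\in D$ with $\|g(x)\|\le\varepsilon$.*

## III. The method for optimal control problems

Consider the problem studied in [1]: for a given $x_0$,

$$\text{minimize }\sum_{i=0}^{N-1}\ell(x_i,u_i)+\Phi(x_N)\quad\text{subject to } x_{i+1}=f(x_i,u_i),\ u_i\in U_i .$$

Here $x_i\in\mathbb R^{n_x}$, and we take the sets $U_i\subset\mathbb R^{n_u}$ nonempty, compact and convex. With $H(x,u,q)=\ell(x,u)-\langle q,f(x,u)\rangle$, the optimality system is

$$\begin{aligned}
x_{i+1}-f(x_i,u_i)&=0, && i=0,\dots,N-1,\\
q_{i-1}+\nabla_xH(x_i,u_i,q_i)&=0, && i=1,\dots,N-1,\\
q_{N-1}+\nabla\Phi(x_N)&=0,\\
\nabla_uH(x_i,u_i,q_i)+N_{U_i}(u_i)&\ni0, && i=0,\dots,N-1 .
\end{aligned} \tag{5}$$

Suppose that the true model $(f,\ell,\Phi)$ lies in a known convex set $\mathcal M$ of continuously differentiable models. Put $X_0=\{x_0\}$, and let $X_i$, $Q_i$ be compact convex sets such that, for all models,

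$$f(X_i\times U_i)\subset X_{i+1},\quad -\nabla\Phi(X_N)\subset Q_{N-1},\quad -\nabla_xH(X_i\times U_i\times Q_i)\subset Q_{i-1}.$$

Such sets exist if the models and their first derivatives are uniformly bounded on bounded sets. Let $C$ be the product of $X_1,\dots,X_N$, the $Q_i$ and the $U_i$. It lies in $\mathbb R^n$ with $n=N(2n_x+n_u)$, and it contains all solutions of (5). Let $R$ bound its diameter. Assume that the single-valued part of (5) is $L$-Lipschitz on $C$ for all models.

**Corollary 3.** *Let $0<10\eta\le\varepsilon\le LR$. Suppose that for no model in $\mathcal M$ does $C$ contain $k+1$ points with residual at most $\eta$ in (5) and mutual distances at least $\varepsilon/(4L)$. Then a point with residual at most $\varepsilon$ for the true model can be found with*

$$O\big(kN^2(n_x+n_u)^2\ln(LR/\eta)\big)$$

*evaluations of the single-valued part of (5), each with error at most $\eta/2$.*

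*Proof.* If $X$ is convex, $x,y\in X$ and $w\in N_X(x)$, then $\langle w,x-y\rangle\ge0$. Hence

$$d\big(0,x-y+N_X(x)\big)=\|x-y\|. \tag{6}$$

The residual of (5) therefore equals that of the corresponding variational inequality over $C$. The single-valued part of (5) is affine in $(f,\ell,\Phi)$, so these maps form a convex family. Theorem 1 applies. ∎

It matters that the states and costates are kept as unknowns, since eliminating them destroys the affine dependence on $f$. No second derivatives are used, and no second-order sufficient condition is assumed.

## IV. A matching lower bound

We now give the method more information. A *local evaluation* at $x$ returns the germ of $\varphi$ at $x$. In particular, it returns the exact value and all derivatives or generalized derivatives that exist.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge51$, $k\ge1$ and $0<\varepsilon\le(nk)^{-1/c}$. Then there are a box $C\subset\mathbb R^n$ of diameter $1$ and a finite set $\mathcal F_0$ of $1$-Lipschitz maps $C\to\mathbb R^n$ such that:*

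*(a) for every $\psi\in\operatorname{conv}\mathcal F_0$, the set*

$$\{(x,p):\ p\in\psi(x)+N_C(x),\ \|p\|\le\varepsilon\}$$

*is a union of at most $k$ sets, on each of which $\|x-x'\|\le\varepsilon^{-1}\|p-p'\|$; for $\psi\in\mathcal F_0$, one set suffices;*

*(b) every randomized method that, for each $\varphi\in\mathcal F_0$, finds a point of residual at most $\varepsilon$ with probability at least $1/2$ needs at least $c\,kn^2\ln(1/\varepsilon)$ local evaluations in the worst case.*

By (a), the family $\operatorname{conv}\mathcal F_0$ satisfies the hypothesis of Corollary 1 with $L=R=1$ and $\mu=\varepsilon/2$. Indeed, a perturbed solution gives a pair $(x,-g(x))$, and two such pairs in the same set satisfy $\|x-x'\|\le\|x-x'\|/2$. The complexity of this family is therefore

$$\Theta\big(kn^2\log(1/\varepsilon)\big),$$

with or without derivatives and randomization.

Theorem 2 also shows that the convex hull cannot be omitted from (M). Each member of $\mathcal F_0$ has a single, strongly regular solution. Yet for fixed $n$ and $k=\lfloor\varepsilon^{-c}/n\rfloor$, the number of evaluations needed grows like a power of $1/\varepsilon$.

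The construction chains about $kn$ convex problems, each of which costs about $n\log(1/\varepsilon)$ evaluations. Each answer is a single number that gives access to the next problem. While all earlier answers are stored in the unknown, averaging creates no additional solutions. The storage is full after about $n$ problems and must be cleared, and each clearing allows at most two more solutions.

## V. Concluding Remarks

For convex families of Lipschitz variational inequalities on compact sets, a stable bound on the number of solutions can replace contraction and monotonicity. In the range of Theorem 2, it determines the worst-case number of evaluations up to a constant factor.

The method is not a real-time algorithm, since (3) involves exponentially many points and unrestricted computation with $\mathcal F$. The lower bound concerns general variational inequalities, so the structure of (5) may allow a better dependence on the horizon. We also do not know whether the dependence on $\mu$ can be removed from Corollary 1.

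## APPENDIX

### Proof of Theorem 1

By induction, a sequence balanced for $\mathcal V$ is balanced for every larger family, and no sequence is balanced for the empty family.

**Lemma 1.** *If $(z_1,\dots,z_j)$ is balanced for $\mathcal V$, then some $\psi\in\operatorname{conv}\mathcal V$ satisfies $\|\nu_\psi(z_l)\|\le\eta$ for all $l$. Moreover, the points $P_Cz_l$ have mutual distances at least $\varepsilon/(4L)$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Take $v_i$ as in Definition 1 and convex weights $\lambda_i$ with $\sum\lambda_iv_i=0$. The induction hypothesis gives $\psi_i\in\operatorname{conv}\mathcal V[z_1,v_i,\eta]$ with $\|\nu_{\psi_i}(z_l)\|\le\eta$ for $l\ge2$. These maps also satisfy $\|\nu_{\psi_i}(z_1)-v_i\|\le\eta$. Hence $\psi=\sum\lambda_i\psi_i$ satisfies $\|\nu_\psi(z_l)\|\le\eta$ for all $l$.

The map $\psi_0-\psi$ is $2L$-Lipschitz, and $(\psi_0-\psi)\circ P_C=\nu_{\psi_0}-\nu_\psi$. Its norm exceeds $\varepsilon-3\eta$ at $P_Cz_1$ and is at most $2\eta$ at $P_Cz_l$ for $l\ge2$. Therefore

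$$\|P_Cz_1-P_Cz_l\|\ge\frac{\varepsilon-5\eta}{2L}\ge\frac{\varepsilon}{4L}.$$

The other pairs are covered by the induction hypothesis. ∎

Lemma 1 shows that $b(\mathcal F)$ is finite and that (M) implies $b(\mathcal F)\le k$.

**Lemma 2.** *For every nonempty $\mathcal V\subset\mathcal V_0$ there is $y\in Y$ such that*

$$S\big(\mathcal V[y,v,\eta/2]\big)\le\frac{n+1}{n+2}\,S(\mathcal V)\quad\text{whenever }\|v\|>\varepsilon-\eta .$$

*Proof.* Suppose that for every $y\in Y$ some vector $v(y)$ of norm greater than $\varepsilon-\eta$ violates the inequality. Put $h=\eta/(8L)$ and $o=x^0-g^0/L$.

The family $\mathcal V[y,v(y),\eta/2]$ contains some $\psi$, and

$$y-\nu_\psi(y)/L=P_Cy-\psi(P_Cy)/L.$$

Since $\psi\in\mathcal V_0$, it follows that $\|y-v(y)/L-o\|\le2R+\eta/L$.

By maximality of $Y$, the functions $\max\{0,h-\|z-y\|\}$, $y\in Y$, have a positive sum on $\mathbb B_{3R}(o)$. Normalize them to a partition of unity $\chi_y$, and put $\bar v(z)=\sum_y\chi_y(z)v(y)$. Then

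$$\|z-\bar v(z)/L-o\|\le2R+\eta/L+h\le3R .$$

By Brouwer's theorem, $\bar v$ vanishes at some $z$. By Carathéodory's theorem, there are $y_0,\dots,y_n\in Y$ within distance $h$ of $z$ such that $0$ lies in the convex hull of the vectors $v_i=v(y_i)$.

Put $\mathcal W_i=\mathcal V[y_i,v_i,\eta/2]$. Since $2L\|y_i-y_0\|\le4Lh=\eta/2$, we have

$$\mathcal W_i\subset\mathcal V[y_0,v_i,\eta]. \tag{7}$$

Of the $S(\mathcal V)$ sequences in $Y$ that are balanced for $\mathcal V$, fewer than $S(\mathcal V)/(n+2)$ fail to be balanced for any given $\mathcal W_i$. Hence more than $S(\mathcal V)/(n+2)$ are balanced for all $n+1$ families $\mathcal W_i$. Place $y_0$ in front of each of these. By (7), the resulting sequences are balanced for $\mathcal V$, and they are distinct.

None of them is balanced for $\mathcal W_0$. Indeed, $\mathcal W_0[y_0,v,\eta]\ne\emptyset$ implies $v\in\mathbb B_{3\eta/2}(v_0)$, and this ball does not contain $0$ because $\|v_0\|>9\eta$. Consequently

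$$S(\mathcal V)>S(\mathcal W_0)+\frac{S(\mathcal V)}{n+2}>S(\mathcal V),$$

a contradiction. ∎

*Proof of Theorem 1.* A volume comparison gives $|Y|\le(1+48LR/\eta)^n$. Hence

$$S(\mathcal V_0)\le(|Y|+1)^{b(\mathcal F)}\le(50LR/\eta)^{n\,b(\mathcal F)}.$$

Every $\mathcal V_j$ contains $\varphi$, so the empty sequence gives $S(\mathcal V_j)\ge1$. By Lemma 2, each iteration that does not stop multiplies $S$ by at most $1-1/(n+2)$. There are thus at most $(n+2)\ln S(\mathcal V_0)$ such iterations. Adding the first and last evaluations gives (4). At termination, $r_\varphi(P_Cz^j)\le\|v^j\|+\eta/2\le\varepsilon$. ∎

### Proofs of Corollaries 1 and 2

Put $\rho=\varepsilon/(4L)$.

*Proof of Corollary 1.* Suppose that (M) fails. Then there are $\psi\in\mathcal F$, points $x_0,\dots,x_k$ with mutual distances at least $\rho$, and vectors $p_i\in\psi(x_i)+N_C(x_i)$ with $\|p_i\|\le\eta$. Define

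$$g(x)=-\sum_ip_i\max\{0,1-2\|x-x_i\|/\rho\}.$$

The summands vanish outside disjoint open balls. Hence $g$ has Lipschitz constant at most $2\eta/\rho\le\mu$, and $\|g\|\le\eta\le\mu R$. All $k+1$ points solve the problem perturbed by $g$, a contradiction. Thus (M) holds, and Theorem 1 gives the bound. ∎

*Proof of Corollary 2.* We use the following classical fact [22]. A map that is continuous on $D$, holomorphic inside and nonzero on $\partial D$ has finitely many zeros. Each has positive multiplicity, and the multiplicities add up to the Brouwer degree.

Let $\mathcal F$ be the convex family of all maps satisfying the hypotheses on $g$. Take $n=2r$ and

$$\eta=\frac{\varepsilon}{10}\Big(\frac{\varepsilon}{8LR}\Big)^k .$$

Run the method with $\nu_\psi=\psi$ on $D$, with $\mathcal V_0=\mathcal F$, and with $Y$ a maximal $\eta/(8L)$-separated subset of $D$.

Lemma 1 is unchanged. In Lemma 2, only the existence of a zero of $\bar v$ needs a new argument. Each $v(y)$ with $\chi_y(z)>0$ is within $\eta$ of $\psi(z)$ for some $\psi\in\mathcal F$. Hence $\|\bar v-g_0\|\le\|g_0\|-\varepsilon+\eta<\|g_0\|$ on $\partial D$. So $\bar v$ has degree $k\ne0$ and vanishes somewhere.

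A balanced sequence of length $k+1$ would give $\psi\in\mathcal F$ and $\rho$-separated points $x_0,\dots,x_k$ with $\|\psi(x_i)\|\le\eta$. With the Hermitian product linear in its first argument, put

$$\Pi(z)=\sum_i\psi(x_i)\prod_{j\ne i}\frac{\langle z-x_j,x_i-x_j\rangle}{\|x_i-x_j\|^2}.$$

On $D$ we have $\|\Pi\|\le(k+1)\eta(R/\rho)^k\le\varepsilon/10$. The holomorphic map $\psi-\Pi$ thus has degree $k$ and at least $k+1$ zeros, which is impossible. Hence $b(\mathcal F)\le k$, and (4) gives the result. ∎

### Proof of Theorem 2

The notation of this proof is independent of Section III. Put

$$d=\lfloor n/3\rfloor-1\ge16,\qquad J=\lceil k/2\rceil d .$$

Let $B=2^m\ge(nk)^4$, with $m$ to be chosen in Step 7. Then $m\ge23$ and $d,m\le B^{1/4}$. Set

$$\gamma=B^{-3},\quad\beta=B^{-4},\quad\zeta=B^{-5},\quad\delta=B^{-6},\quad\sigma=B^{-9}.$$

The letter $K$ denotes positive quantities bounded by a power of $B$ with an absolute exponent. It may change from line to line.

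**Step 1: convex test problems.** Let $q=(\lambda,y,t)\in Q=[0,1]^d\times[0,1]^d\times[0,1]$. We call $(\lambda_i,y_i)$ *block* $i$. A *test problem* is specified by the following data, where $1\le i\le d$ and $1\le l\le m$:

* signs $\omega_{i,l}\in\{-1,1\}$;
* offsets $o_{i,l}$, each one of the $B^4$ multiples of $\sigma$ in $[(2l-2)\zeta,(2l-1)\zeta)$;
* a special block $i^*\in\{1,\dots,d\}$ and a number $\xi\in\{1,\dots,B\}$.

Put $c_{i,l}=\frac12+\sum_{r=1}^l\omega_{i,r}3^{-r}\in[0,1]$ for $0\le l\le m$, and

$$\begin{aligned}
g_{i,l}(q)&=3^{-l}\big(\tfrac12\,3^{-l}\lambda_i-\omega_{i,l}(y_i-c_{i,l-1}\lambda_i)\big),\\
M_{i,l}(q)&=3^{-l}\big(\tfrac12\,3^{-l}\lambda_i+|y_i-c_{i,l-1}\lambda_i|\big).
\end{aligned}$$

Since $|c_{i,l}-c_{i,l-1}|=3^{-l}$, the triangle inequality gives, on $Q$,

$$g_{i,l}\le M_{i,l},\qquad \beta\lambda_i\le M_{i,m}\le\dots\le M_{i,1}. \tag{8}$$

Fix a bijection between the $dB^2$ possible triples $(i^*,(\omega_{i^*,l})_l,\xi)$ and the numbers $r/(dB^2)$, $1\le r\le dB^2$. The number $a$ assigned to a test problem is its *symbol*. Distinct symbols are more than $4\gamma$ apart.

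Let $e(a)\in Q$ have $\lambda_{i^*}=1$, $y_{i^*}=c_{i^*,m}$, $t=a$, and all other entries zero. This point depends only on $a$. Define $h$ on $\mathbb R^{2d+1}$ as the maximum of the *pieces*

$$\frac{1-\sum_i\lambda_i}{d},\qquad g_{i,l}-o_{i,l},\qquad \beta\lambda_i-2m\zeta\ \ (i\ne i^*),\qquad \zeta\|q-e(a)\| . \tag{9}$$

All pieces are convex and $1$-Lipschitz. They are nonpositive at $e(a)$, because $\omega_{i,l}(c_{i,m}-c_{i,l-1})\ge3^{-l}/2$. Thus $h(e(a))=0$.

Let $h_\sigma(q)$ be the mean of $h$ over $\mathbb B_\sigma(q)$, and let $G=\nabla h_\sigma$. The field $G$ is monotone and $K$-Lipschitz, with $\|G\|\le1$. From convexity and $h\le h_\sigma\le h+\sigma$,

$$\langle G(q),q-e(a)\rangle\ge\zeta\|q-e(a)\|-\sigma . \tag{10}$$

**Lemma 3.** *Let $\bar G$ be a nonnegative combination of such fields with total weight at most $1$, of which at least $1-2\delta$ is on test problems with symbol $a$. If $p\in\delta q+\bar G(q)+N_Q(q)$ and $\|p\|\le\delta$, then $|t-a|\le\gamma/2$.*

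*Proof.* Put $\Delta=\|q-e(a)\|$ and take the scalar product of the inclusion with $q-e(a)$. The normal vector contributes a nonnegative term. By (10) and $\|q\|\le d$,

$$\zeta\Delta/2-\sigma\le(d+3)\delta\Delta\le\zeta\Delta/4 .$$

Hence $\Delta\le4\sigma/\zeta\le\gamma/2$. ∎

**Step 2: the maps.** An instance $\theta$ is a list of $J$ test problems, called *stages*, with symbols $a_j$ and fields $G_j$. The unknown is

$$x=(s,z,q)\in C_0=[0,4J-2]\times[0,1]^{d+1}\times Q,$$

where the entries of $z$ are indexed modulo $d+1$. Define index sets by

$$A_1=\emptyset,\qquad A_j^+=A_j\cup\{j\},\qquad A_{j+1}=\begin{cases}\{j\}&\text{if $d$ divides } j,\\ A_j^+&\text{otherwise.}\end{cases}$$

Each consists of at most $d+1$ consecutive integers.

Let $\chi$ equal $1$ on $[-\gamma,\gamma]$, vanish outside $[-2\gamma,2\gamma]$, and interpolate linearly in between. For each index set $A$, put

$$\pi^A(z)=\prod_{i\in A}\chi(z_i-a_i).$$

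Let $Z^A(t)\in[0,1]^{d+1}$ have entry $a_i$ in position $i$ for $i\in A$, and entry $t$ elsewhere.

Define $\alpha$, $Z$, $\Gamma$ at integer values of $s\in[0,4J-2]$ by the following table, and interpolate linearly in $s$.

| $s$ | $\alpha$ | $Z$ | $\Gamma$ |
|---|---|---|---|
| $4j-4$ | $\pi^{A_j}$ | $\pi^{A_j}Z^{A_j}$ | $\pi^{A_j}G_j$ |
| $4j-3$ | $\pi^{A_j^+}$ | $\pi^{A_j}Z^{A_j}$ | $\pi^{A_j}G_j$ |
| $4j-2$ | $\pi^{A_j^+}$ | $\pi^{A_{j+1}}Z^{A_j^+}$ | $\pi^{A_{j+1}}G_j$ |
| $4j-1$ | $\pi^{A_{j+1}}$ | $\pi^{A_{j+1}}Z^{A_j^+}$ | $\pi^{A_{j+1}}G_j$ |

The four closed unit intervals of $[4j-4,4j]$ are *phases* 1 to 4 of stage $j$. The last stage has only phases 1 and 2.

Phase 3 of a stage $j<J$ divisible by $d$ is a *reset interval*. The closures of the components of the rest of $[0,4J-2]$ are *ordinary intervals*. There are $2\lceil k/2\rceil-1\le k$ intervals of the two kinds. For fixed $z$, the function $\alpha$ is nonincreasing in $s$ on ordinary intervals and nondecreasing on reset intervals.

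Let $\tau$ be continuous with $\tau(0)=1-\delta/2$, with slope $\delta/(16J)$ on ordinary intervals and slope $-\delta/(16J)$ on reset intervals. Then $1-3\delta/4\le\tau\le1-\delta/4$. Put

$$\varphi_\theta(s,z,q)=\big(\tau(s)-\alpha,\ \ z-Z,\ \ \delta q+\Gamma\big).$$

There are finitely many such maps, and they are $K$-Lipschitz.

**Step 3: approximate solutions of an average.** Let $\psi=\mathbb E\varphi_\theta$, where $\mathbb E$ is the mean with respect to any probability distribution on instances. Let $a_i^*$ be a most probable value of $a_i$. Say that $\theta$ *agrees on* $A$ if $a_i=a_i^*$ for all $i\in A$, and let $w(A)$ be the probability of this event.

For a given $z$, at most one choice of $(a_i)_{i\in A}$ makes $\pi^A(z)$ nonzero. If $\mathbb E\pi^A(z)>1/2$, this choice must be $(a_i^*)_{i\in A}$. In particular,

$$\mathbb E\pi^A(z)\ge1-\delta\quad\Longrightarrow\quad w(A)\ge\mathbb E\pi^A(z). \tag{11}$$

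Call $A$ *locked at* $z$ if $|z_i-a_i^*|\le\gamma$ for all $i\in A$. In that case $\pi^A(z)$ is the indicator that $\theta$ agrees on $A$, and the same holds for subsets of $A$.

Now let

$$p\in\psi(x)+N_{C_0}(x),\qquad\|p\|\le\delta/5 . \tag{12}$$

If $s=0$, then $\alpha=1$. If $s>0$, the first component of (12) gives $\mathbb E\alpha\ge\tau(s)-\delta/5$. Using also (6), we obtain

$$\mathbb E\alpha\ge1-\delta,\qquad\|z-\mathbb EZ\|\le\delta . \tag{13}$$

We claim that, when $s$ lies in stage $j$:

(i) $A_j$ is locked in phase 1, and $A_{j+1}$ is locked in phases 3 and 4;

(ii) in phases 1, 2 and 3, $A_j^+$ is locked if $w(A_j^+)\ge1-\delta$, and this inequality always holds in phase 2.

For (i), let $A$ be the set named. By the table, $\alpha\le\pi^A$ and $Z_i=\pi^Aa_i$ for $i\in A$. Thus $\mathbb E\pi^A\ge1-\delta$ and $\mathbb EZ_i=a_i^*\,\mathbb E\pi^A$. By (13), $|z_i-a_i^*|\le2\delta\le\gamma$.

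For (ii), note that in these phases

$$Z=uZ^{A_j}+u'Z^{A_j^+},\qquad\Gamma=(u+u')G_j,$$

with nonnegative $u,u'$ depending on $(\theta,s,z)$ and satisfying $\alpha\le u+u'\le1$. If $w(A_j^+)\ge1-\delta$, the instances that agree on $A_j^+$ contribute at least $1-2\delta$ to $\mathbb E(u+u')$. Lemma 3 then gives $|t-a_j^*|\le\gamma/2$.

For $i\in A_j^+$, the number $\mathbb EZ_i$ is therefore a convex combination of numbers in $[0,1]$, with weight at least $1-2\delta$ on numbers within $\gamma/2$ of $a_i^*$. Hence $|z_i-a_i^*|\le\gamma/2+3\delta\le\gamma$. In phase 2 we have $\alpha=\pi^{A_j^+}$, so (11) and (13) give $w(A_j^+)\ge1-\delta$. This proves the claim.

By (i) and (ii), every factor $\pi^A$ occurring in $Z$ or $\Gamma$ at $x$ equals the indicator of agreement on $A$. Replace the factors in the table by these indicators and take means. This defines $K$-Lipschitz functions $\hat Z(s,t)$ and $\hat\Gamma(s,q)$ that depend only on the distribution. The function $\hat\Gamma$ is monotone in $q$, and both functions are independent of $s$ within each phase 1 and each phase 3.

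Write $p=(p_s,p_z,p_q)$. Every pair (12) satisfies

$$p_q\in\delta q+\hat\Gamma(s,q)+N_Q(q),\qquad z=P_{[0,1]^{d+1}}\big(\hat Z(s,t)+p_z\big).$$

The first inclusion is strongly monotone with constant $\delta$. Hence any two pairs $(x,p)$, $(x',p')$ as in (12) satisfy

$$\|q-q'\|+\|z-z'\|\le K\big(\|p-p'\|+|s-s'|\big). \tag{14}$$

The term $|s-s'|$ can be omitted if $s$ and $s'$ lie in the same phase 1 or the same phase 3.

**Step 4: one branch per interval.** Take two pairs as in (12), with $s<s'$ in the same ordinary or reset interval. We show that $s'-s\le K\|p-p'\|$.

A reset interval lies in the interior of $[0,4J-2]$, and $\alpha$ is nondecreasing on it. Thus

$$\begin{aligned}
\frac{\delta(s'-s)}{16J}&=p_s-p_s'+\mathbb E\alpha(s,z)-\mathbb E\alpha(s',z')\\
&\le\|p-p'\|+K\|z-z'\|\le K\|p-p'\|,
\end{aligned}$$

where the last step uses (14) without the term $|s-s'|$.

On an ordinary interval, monotonicity of the normal cone gives

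$$\frac{\delta(s'-s)}{16J}\le\|p-p'\|+\mathbb E\alpha(s',z')-\mathbb E\alpha(s,z). \tag{15}$$

If $s$ and $s'$ lie in the same phase 1, the last difference is at most $K\|z-z'\|\le K\|p-p'\|$, because $\alpha$ is nonincreasing.

Otherwise, choose a set $A$ as follows. If $s$ lies in phase 1 of a stage $j$, take $A=A_j^+$. If not, take the set for which $\alpha(s,\cdot)=\pi^A$. In both cases

$$\alpha(s',\cdot)\le\pi^A\le\alpha(s,\cdot).$$

By (11) and (13), $w(A)\ge\mathbb E\alpha(s',z')\ge1-\delta$. By (i) or (ii), $A$ is then locked at $z$, so $\mathbb E\alpha(s,z)\ge w(A)$. The last difference in (15) is therefore nonpositive.

Combining these cases with (14), which also covers $s=s'$, we obtain

$$\|x-x'\|\le K\|p-p'\| \tag{16}$$

whenever $s$ and $s'$ lie in the same one of the at most $k$ intervals.

Suppose now that $\psi=\varphi_\theta$ is a single instance. Then $w\equiv1$, so (i) and (ii) give $\alpha=1$ at every pair (12). Since $\tau-1\le-\delta/4$, the first component of (12) forces

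$$s=4J-2,\qquad\text{and hence}\qquad|z_J-a_J|\le\gamma . \tag{17}$$

In particular, only one interval occurs.

**Step 5: simulating the evaluations.** Draw all data of $\theta$ independently and uniformly. Put $W=Jdm$. Consider a deterministic method, count its output as a final query, and suppose that it makes at most $T\le W/20$ queries. We show in Steps 5 and 6 that it reaches residual $\delta/5$ with probability below $1/4$.

We answer its queries by a simulation that uncovers $\theta$ gradually. The simulation has a current stage $j$, initially $1$, and all earlier stages are fully known. In block $i$ of the current stage, the first $l_i$ signs and offsets are uncovered, with $l_i=0$ at first. A block is *complete* if $l_i=m$. All complete blocks of the current stage differ from $i^*$.

Let $\bar h$ be the maximum of the first piece in (9), the pieces $g_{i,l}-o_{i,l}$ with $l\le l_i$, and the pieces $\beta\lambda_i-2m\zeta$ of complete blocks. For an incomplete block, put

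$$E_i=M_{i,l_i+1}-o_{i,l_i+1}.$$

This function involves no sign that is still covered. By (8), on $Q$ it dominates $\beta\lambda_i-2m\zeta$ and all pieces $g_{i,l}-o_{i,l}$ with $l>l_i$.

Given a query $(s,z,q)$, repeat the following *pass*.

> Choose an incomplete block $i$ with the largest $E_i(q)$, breaking ties by index. If $E_i(q)\le\bar h(q)-4\sigma$, stop. Otherwise uncover its next sign and offset; call this a *step*. If the step completes block $i^*$, the stage is *finished*: disclose all its data and move to the next stage.

The simulation ends if stage $J$ is finished. Otherwise, when the passes stop,

$$\bar h(q)\ge\max\Big\{\frac{1-\sum_i\lambda_i}{d},\ \beta\max_i\lambda_i\Big\}-2m\zeta\ge\frac{\beta}{2d}-2m\zeta\ge\zeta d+4\sigma .$$

The middle inequality follows by distinguishing whether $\sum_i\lambda_i\le1/2$. Since $\|q-e(a_j)\|\le d$, every piece not included in $\bar h$ is at most $\bar h(q)-4\sigma$ at $q$. Hence $h=\bar h$ on $\mathbb B_{2\sigma}(q)$, and $\bar h$ determines $G_j$ near $q$.

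The simulation returns the germ of $\varphi_\theta$ with all factors $\chi(z_i-a_i)$, $i\ge j$, replaced by zero. In the table, every entry involving a symbol $a_i$ with $i\ge j$, or a field $G_i$ with $i>j$, carries such a factor. The answer therefore depends only on $\bar h$ and the finished stages.

This answer is correct unless $|z_i-a_i|\le2\gamma$ for some $i\ge j$. In that case we call the query *lucky*. (On answers that fit no instance, let the method act in any fixed way within its budget.) By (17), the method can succeed only if a simulated query is lucky or stage $J$ is finished.

**Step 6: probability estimates.**

*Lucky queries.* The number $\xi$ of a stage is not used before that stage is finished. Given all other data, at most one of its $B$ values makes a given query lucky for that stage. The probability of a lucky query is thus at most

$$\frac{TJ}{B}\le\frac{k^2d^3m}{20B}\le\frac1{20}.$$

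*Near ties.* A *near tie* occurs if a step is made in block $i$ while another incomplete block $i'$ has

$$E_i(q)-4\sigma<E_{i'}(q)\le E_i(q).$$

Fix one offset $o=o_{i',l}$ of one stage, and condition on all other data. Until $o$ is uncovered or disclosed, the simulation coincides with the one in which $E_{i'}$ is replaced by $-\infty$ once $l_{i'}=l-1$. Up to the end of that stage, the latter simulation does not depend on $o$, and it has at most $T+W\le2W$ passes. In each pass, at most four values of $o$ make $i'$ the other block of a near tie. Summing over the $W$ offsets, a near tie has probability at most $8W^2/B^4\le8/B^2$.

*Steps needed.* After the last query, continue making steps in a fixed order until all stages are finished. Let $U_j$ be the number of blocks completed in stage $j$. Until block $i^*$ is completed, the order of completion does not depend on $i^*$. Hence, given the earlier stages, $U_j$ is uniform on $\{1,\dots,d\}$. The $U_j$ are therefore independent, and Chebyshev's inequality gives

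$$\Pr\Big(\sum_jU_j<\frac{Jd}{4}\Big)\le\frac{Jd^2/12}{(Jd/4)^2}=\frac4{3J}\le\frac1{12}.$$

Outside this event, finishing stage $J$ takes at least $m\sum_jU_j\ge W/4$ steps.

*Steps available.* Call a step made during a query *blocking* if the uncovered sign is

$$\omega_{i,l}=-\operatorname{sign}(y_i-c_{i,l-1}\lambda_i),$$

with $\operatorname{sign}0=1$. Given the past, each step is blocking with probability $1/2$. If there are fewer than $\lceil W/4\rceil$ steps during the queries, extend this sequence of outcomes by independent fair coins. By Chebyshev's inequality, at least $W/10$ of the first $\lceil W/4\rceil$ outcomes are blocking, except with probability at most $100/W<1/50$.

After a blocking step, the new piece equals the old value $E_i(q)$ at $q$, so $\bar h(q)$ is at least that value. If block $i$ remains incomplete, its new $E_i(q)$ is smaller by at least $\zeta\ge4\sigma$. In the absence of near ties, a blocking step is thus the last step of its query or of its stage. There are then at most $T+J<W/10$ blocking steps.

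It follows that, outside the last three exceptional events, stage $J$ is not finished during the queries. The probability of success is at most

$$\frac1{20}+\frac8{B^2}+\frac1{12}+\frac1{50}<\frac14 .$$

Averaging over random choices gives the same bound for randomized methods. A method that succeeds with probability at least $1/2$ on every instance therefore needs more than $W/20-1$ evaluations.

**Step 7: normalization.** The box $C_0$ has dimension $3d+3\le n$. Add the remaining coordinates $x_i\in[0,1]$, with components $x_i$ in every map. This affects neither (16) nor the lower bound.

Let $R_0\le K$ be the diameter of the resulting box, and let $L_0\le K$ be a common Lipschitz constant. Divide the box by $R_0$ to obtain $C$, and let $\mathcal F_0$ consist of the maps

$$x\mapsto\varphi_\theta(R_0x)/(L_0R_0).$$

There is an absolute constant $c_1$ such that, whenever $\varepsilon\le B^{-c_1}$, we have $\varepsilon L_0R_0\le\delta/5$ and the rescaled constant in (16) is at most $1/\varepsilon$. Then Step 4 gives (a), and Step 6 applies to residual $\varepsilon$.

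Choose $B=2^m$ as the largest power of two with $B^{c_1}\le1/\varepsilon$. If $c\le1/(5c_1)$, the hypothesis on $\varepsilon$ gives $B\ge(nk)^5/2\ge(nk)^4$, as required. Finally, $d\ge n/4$, so $W\ge kn^2m/32$, and $m$ is at least an absolute multiple of $\ln(1/\varepsilon)$. After decreasing $c$, this proves (b). ∎
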